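# HOW WELL CAN A WRONG ADDITIVE STRUCTURE FIT THE CONDITIONAL MODE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal additive models select a partition of the variables by comparing modal risks. We ask what fraction of the modal risk a wrong partition retains as the bandwidth σ and the noise level tend to zero. Under natural rank conditions, classical estimates give σ^{1/2} or σ^{1+o(1)} for every partition except the one into three single variables. That case is governed by the integrability defect κ of a plane field built from the mixed derivatives of the mode. For a generic mode with nonvanishing pairwise interactions, the fraction is at most σ^{3/4−o(1)}, and the exponent 3/4 is exact whenever κ has an interior zero. Vanishing to order m along a generic surface gives the exact exponent 1/2+1/(m+3). These are also optimal exponents in Christ's trilinear oscillatory inequality.

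## 1. Introduction

Group additive models reduce the dimension of a regression problem by splitting the variables into groups that do not interact [9]. Modal regression handles heavy-tailed noise by rewarding only predictions within about a bandwidth σ of the response [3]. Gong, Xu and Chen [4] combine the two ideas and select the groups by a penalized modal risk. Their argument rests on a gap in risk between correct and wrong structures, whose size they leave unspecified.

Under least squares, this gap is a squared distance to a subspace and does not depend on the noise level. The modal criterion behaves differently. A wrong structure may abandon most of the input space and fit the mode very accurately on a thin set, using components as rough as it likes. *How much modal risk can it collect in this way?*

The question leads to sublevel set estimates of the kind studied by Carbery, Christ and Wright [1]. Hörmander's theorem [6] settles nondegenerate problems with two blocks of variables. For three single variables one needs the best γ in

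$$\Big|\int e^{i\lambda F(x)}h_1(x_1)h_2(x_2)h_3(x_3)\,a(x)\,dx\Big|\le C\lambda^{-\gamma}\prod_j\|h_j\|_\infty .\tag{1}$$

Finding it is the trilinear case of Christ's Question 1.1 in [2]. He proved that some γ>1/2 is admissible if F is analytic, has nonvanishing mixed second derivatives, and is not "rank one degenerate" [2, Theorem 4.1]. He did not determine optimal exponents.

Li [8] and Gressman and Xiao [5] obtained explicit exponents for planar forms of convolution type, including the decay λ^{−1/4}. Those forms correspond to the special phases x₃(x₁+x₂)+q(x₁,x₂); see [2, Examples 2.8 and 2.10]. To our knowledge, the optimal γ has not been determined on any open set of phases with nonvanishing mixed derivatives.

For such phases we prove three things.

- Generically, every γ<3/4 is admissible. The value 3/4 is optimal, for both (1) and the modal problem, on an explicit nonempty open set.
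- When the defect κ vanishes to order m along a generic surface, the optimal exponent is 1/2+1/(m+3).
- Every smooth phase of finite order has an explicit exponent above 1/2. One interior point of infinite order forces the exponent 1/2.

We borrow the repeated Cauchy–Schwarz argument from [5, 8], phase space localization from [2], and the dyadic decomposition around a degenerate set from [10]. The use of vector fields tangent to the fibres of projections is in the spirit of [11]. The new ingredient is the identity (10), which replaces the translation structure of the convolution case.

Section 2 fixes the model, and Section 3 reduces the question to sublevel sets. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

**2.1. Modal regression.** Let $\mathcal X=[0,1]^d$, let $f^*$ be smooth near $\mathcal X$, and let $Y=f^*(X)+\tau\varepsilon$ with $0\le\tau\le\sigma$. The modal risk at bandwidth σ, which is to be maximized, is

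$$\mathcal R^\sigma(f)=\frac1\sigma\,\mathbb E\,\phi\Big(\frac{Y-f(X)}{\sigma}\Big).$$

**Assumption 1.** The density of X lies between two positive constants on $\mathcal X$. The noise ε is independent of X and has a fixed continuous density with unique mode 0. The kernel φ is a bounded even density, nonincreasing on $[0,\infty)$.

No moment condition is imposed. The case τ=0 also gives the unsmoothed risk $\mathbb E\,p_{Y|X}(f(X)|X)$ of a model whose noise density is $\sigma^{-1}\phi(\cdot/\sigma)$.

**2.2. Group additive structures.** A structure is a partition $G=\{u_1,\dots,u_J\}$ of $\{1,\dots,d\}$. The space $L^2_G$ consists of the sums $\sum_jg_j(x_{u_j})$ with square integrable components. As in [4, 9], G is *amiable* if $f^*\in L^2_G$.

Throughout, σ is small, λ is large, and η>0 is arbitrary. The constants in ≲ and ≍ may depend on η and on the fixed functions, but not on σ, τ, λ or the scale r used in the proofs.

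## 3. Relative modal risk of a group structure

**Definition 3.1.** The *relative modal risk* of G is

$$\Gamma_\sigma(G)=\sup_{f\in L^2_G}\mathcal R^\sigma(f)\big/\mathcal R^\sigma(f^*).$$

We say that G has *modal exponent* γ if $\Gamma_\sigma(G)=\sigma^{\gamma+o(1)}$ as σ→0.

Define

$$\mathcal S_\sigma(G)=\sup_{g_1,\dots,g_J}\Big|\Big\{x\in\mathcal X:\big|f^*(x)-\sum_jg_j(x_{u_j})\big|\le\sigma\Big\}\Big|,$$

where the $g_j$ are measurable. By truncation, bounded $g_j$ give the same supremum.

Fix a smooth cutoff $a\ge\mathbf 1_{\mathcal X}$ supported in a sufficiently small neighbourhood of $\mathcal X$, and put

$$T_\lambda(h)=\int e^{i\lambda f^*(x)}\prod_jh_j(x_{u_j})\,a(x)\,dx,\qquad \|T_\lambda\|=\sup_{\|h_j\|_\infty\le1}|T_\lambda(h)|.$$

**Proposition 1.** *Under Assumption 1,*

$$\Gamma_\sigma(G)\asymp\mathcal S_\sigma(G),\qquad \sigma\lesssim\mathcal S_\sigma(G)\lesssim\sigma\int_0^{C/\sigma}\|T_\lambda\|\,d\lambda .$$

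*In particular, $\|T_\lambda\|\lesssim\lambda^{-\gamma}$ with γ<1 implies $\Gamma_\sigma(G)\lesssim\sigma^\gamma$.*

Amiable structures thus have exponent 0. The next statement follows from the classical theory [1, 6].

**Proposition 2.** *Let Assumption 1 hold.*

*(i) If the groups of G can be merged into two blocks whose mixed Hessian has rank at least 2 throughout $\mathcal X$, then G has exponent 1.*

*(ii) If $G=\{(1),(2,\dots,d)\}$ and its mixed Hessian vanishes nowhere on $\mathcal X$, then $\Gamma_\sigma(G)\asymp\sigma^{1/2}$.*

Up to relabelling, a structure with at least two groups either has the shape in (ii) or can be merged into two blocks of at least two variables each. The only exception is

$$G_0=\{(1),(2),(3)\}.$$

## 4. Theoretical assessment for three singleton groups

Let d=3 and $G=G_0$. Write $F=f^*$, with subscripts for partial derivatives.

**Assumption 2.** $F_{12}F_{13}F_{23}\ne0$ on $\mathcal X$.

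Define a one-form ω and a function κ by

$$\omega=\frac{dx_1}{F_{23}}+\frac{dx_2}{F_{13}}+\frac{dx_3}{F_{12}},\qquad \omega\wedge d\omega=\kappa\,dx_1\wedge dx_2\wedge dx_3 .$$

Subtracting an additive function changes only the diagonal of the Hessian. At any one point it can reduce the Hessian to the rank one form $F_{12}F_{13}F_{23}\,\omega\otimes\omega$. An additive fit can therefore be unusually accurate along the plane ker ω, and κ measures the failure of these planes to fit together into surfaces. Summing over the cyclic permutations (i,j,k) of (1,2,3),

$$\kappa=\sum\frac1{F_{jk}}\Big(\frac{F_{ikk}}{F_{ik}^2}-\frac{F_{ijj}}{F_{ij}^2}\Big).\tag{2}$$

For cyclic (i,j,k), put $V_i=F_{ik}\partial_j-F_{ij}\partial_k$ and $\pi_i(x)=(x_i,F_i(x))$. Any two of the $V_i$ span ker ω, and

$$V_1+V_2+V_3=0,\qquad V_i\pi_i=0,\qquad dF_i\equiv F_{ij}F_{ik}\,\omega\pmod{dx_i}.\tag{3}$$

Call a smooth function θ *regular* if $(\theta,V_1\theta,V_2\theta)$ has invertible derivative at each of its zeros in $\mathcal X$. The *order* of a point x is the least $l\ge0$ such that $V_{i_1}\cdots V_{i_l}\kappa(x)\neq0$ for some indices, and is infinite if there is none.

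Assumptions 1 and 2 are in force in the three theorems.

**Theorem 4.1.** *Among the smooth functions satisfying Assumption 2, there is a $C^5$-open and $C^\infty$-dense set $\mathcal U$ such that, for $f^*\in\mathcal U$,*

$$\|T_\lambda\|\lesssim\lambda^{-3/4+\eta},\qquad\Gamma_\sigma(G_0)\lesssim\sigma^{3/4-\eta}.$$

*If in addition κ vanishes at an interior point of $\mathcal X$, then $\Gamma_\sigma(G_0)\gtrsim\sigma^{3/4}$, so the modal exponent is exactly 3/4.*

**Theorem 4.2.** *Suppose that $\kappa=b\,\theta^m$ near $\mathcal X$, where m≥1 is an integer, b is smooth and nonvanishing, and θ is regular. Put $\gamma_m=\frac12+\frac1{m+3}$. Then*

$$\|T_\lambda\|\lesssim\lambda^{-\gamma_m+\eta},\qquad\Gamma_\sigma(G_0)\lesssim\sigma^{\gamma_m-\eta}.$$

*If θ has an interior zero at which ∇θ is not parallel to a coordinate axis, then $\Gamma_\sigma(G_0)\gtrsim\sigma^{\gamma_m}$.*

**Remark 1.** By Proposition 1, these lower bounds show that no larger exponent is possible in (1). The cube may be replaced by any small box, so this answers Christ's question for these phases up to the endpoint.

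**Theorem 4.3.** *(i) One always has $\sigma^{5/6}\lesssim\Gamma_\sigma(G_0)\lesssim\sigma^{1/2}$.*

*(ii) If every point of $\mathcal X$ has order at most m, where m≥1, then*

$$\|T_\lambda\|\lesssim\lambda^{-\frac12-\frac1{4m}+\eta},\qquad\Gamma_\sigma(G_0)\lesssim\sigma^{\frac12+\frac1{4m}-\eta}.$$

*(iii) If some interior point has infinite order, the modal exponent is 1/2.*

**Remark 2.** In the sharp case of Theorem 4.1, the best modal risk is now known for every partition of three variables. It is of order $\sigma^{-1}$ for one group, $\sigma^{-1/2}$ for two groups, and $\sigma^{-1/4+o(1)}$ for three. The upper bounds hold for any additive network, whatever its width or activation.

## 5. Examples

For $f^*=x_1x_2+x_1x_3+x_2x_3$, we have κ≡0 and the exponent is 1/2. For k≥4, consider instead

$$f^*=x_1x_2+x_1x_3+x_2x_3-\frac{(x_1-x_2)^k}{2k(k-1)} .$$

Here $F_{12}\ge1/2$, $F_{13}=F_{23}=1$ and $\kappa=(k-2)(x_1-x_2)^{k-3}/F_{12}^2$. The function $\theta=x_1-x_2$ is regular because $V_1\theta=-1$. The exponent is therefore 1/2+1/k.

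These phases are of convolution type, but their perturbations generally are not. For k=4, the hypotheses of Theorem 4.2 with θ=κ persist under all smooth $C^4$-small perturbations. The exponent thus equals 3/4 on a whole neighbourhood.

## 6. Conclusion

The modal risk of a wrong structure is governed by ranks of mixed Hessians and, for three single variables, by the vanishing of κ. When κ has no zeros, we prove only $\sigma^{5/6}\lesssim\Gamma_\sigma(G_0)\lesssim\sigma^{3/4-\eta}$ and do not determine the exponent. We also do not remove the loss η or treat vanishing pairwise interactions.

## Appendix

### A. Basic lemmas

**Lemma A.1** ([6]). *Let Φ(u,v) be real and smooth near a compact subset of $\mathbb R^k\times\mathbb R^k$ on which $\det\Phi_{uv}\ne0$. Let A be supported in that set and in a cube of side O(r), where r≤1, with $|\partial^\alpha A|\le C_\alpha r^{-|\alpha|}$. Then the operator with kernel $e^{i\lambda\Phi}A$ has $L^2$ norm $O(\lambda^{-k/2})$, uniformly in r and over compact families of phases.*

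The usual statement has r=1. For general r, remove the affine part of Φ and rescale, which gives the bound $Cr^k(\lambda r^2)^{-k/2}$.

The remaining lemmas use the setting of Section 4. Let $W_2,W_3$ be the multiples of $V_2,V_3$ with first component 1. For small s and t, put

$$\Sigma_p(s,0)=e^{sW_3}p,\qquad\Sigma_p(0,t)=e^{tW_2}p.$$

Let $\Sigma_p(s,t)$ be the point on the $V_2$-curve through $\Sigma_p(s,0)$ whose third coordinate equals that of $\Sigma_p(0,t)$. Since $V_3x_3=0$ and $V_2x_3\ne0$, this defines a smooth surface, tangent to ker ω at p and depending smoothly on p. By construction,

$$\omega(\partial_t\Sigma_p)=0,\qquad dx_3(\partial_s\Sigma_p)=0.$$

**Lemma A.2.** *There is a smooth function β with $|\beta|\asymp1$ such that*

$$\omega(\partial_s\Sigma_p)(s,t)=\int_0^t\beta(p,s,t,t')\,\kappa(\Sigma_p(s,t'))\,dt'.\tag{4}$$

*Proof.* Put $e=\omega(\partial_s\Sigma_p)$ and $E=F_{23}\partial_1$, so that ω(E)=1. Then $\partial_s\Sigma_p=c_3V_3+eE$ and $\partial_t\Sigma_p=c_2V_2$, with $c_2,c_3$ smooth and nonzero. Hence

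$$\partial_te=d\omega(\partial_t\Sigma_p,\partial_s\Sigma_p)=c_2c_3\,d\omega(V_2,V_3)+c_2\,d\omega(V_2,E)\,e .$$

Evaluating ω∧dω on the frame $(E,V_2,V_3)$ gives $d\omega(V_2,V_3)=\kappa\det(E,V_2,V_3)$. Solving this linear equation with e(s,0)=0 proves (4). ∎

For the upper bounds we use a finite partition of unity. We may then assume that a is supported in the concentric half of a small ball Ω with centre $p^0$. The hypotheses are open conditions on the point, so they hold on Ω.

An *r-cube* is a cube $Q\subset\Omega$ of the grid of side r, with centre $c_Q$. Its concentric dilates are written LQ. For a family $\mathcal Q$ of r-cubes, define two quantities:

- $N_j$ is the largest number of $Q\in\mathcal Q$ with $\pi_j(c_Q)$ in one disc of radius r.
- $w_j$ is the measure of the $x_j$-projection of $\bigcup_{\mathcal Q}2Q$.

**Lemma A.3.** *Let q be a fixed smooth function, A≥r and B>0. If $|q(c_Q)|\le A$ and $|V_jq(c_Q)|\ge B$ for all $Q\in\mathcal Q$, then $N_j\lesssim r^{-1-\eta}A/B$.*

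*Proof.* For k≠j, the functions $(\pi_j,x_k)$ are coordinates on Ω, and in them $V_j$ is a nonvanishing multiple of $\partial/\partial x_k$. The cubes being counted lie over a disc of radius O(r). Thus $N_j\lesssim1/r$, which suffices if $B\le Cr$.

Otherwise, for C large, $|q|\lesssim A$ and $|\partial q/\partial x_k|\gtrsim B$ throughout these cubes. Cut each fibre of $\pi_j$ into $O(r^{-\eta})$ intervals on which q is within r, in $C^1$, of a Taylor polynomial P of degree $\lceil1/\eta\rceil$. On each interval of monotonicity of P, the set where $|P|\lesssim A$ and $|P'|\gtrsim B$ has length O(A/B). The cubes therefore have total volume $O(r^{2-\eta}A/B)$. ∎

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Constants can be absorbed into $g_1$. Pigeonholing therefore gives $\mathcal S_\sigma\gtrsim\sigma$, and also $\mathcal S_{c\sigma}\asymp\mathcal S_\sigma$ for every fixed c>0.

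We have $\phi(u)\le\sum_{k\in\mathbb Z}c_k\mathbf 1_{|u-k|\le1}$ with $\sum c_k<\infty$. Conditioning on ε gives $\sigma\mathcal R^\sigma(f)\lesssim\mathcal S_\sigma$ for $f\in L^2_G$. Conversely, choose c>0 with φ(2c)>0. For any f,

$$\sigma\mathcal R^\sigma(f)\ge\phi(2c)\,\mathbb P(|\varepsilon|\le c)\,\mathbb P\big(|f^*(X)-f(X)|\le c\sigma\big).$$

Since φ is bounded, it follows that $\sigma\mathcal R^\sigma(f^*)\asymp1$ and $\Gamma_\sigma\asymp\mathcal S_\sigma$.

Finally, as in [1], take a Schwartz function $\psi\ge\mathbf 1_{[-1,1]}$ with $\hat\psi$ compactly supported. A sublevel set has measure at most

$$\int\psi\Big(\frac{f^*-\sum g_j}{\sigma}\Big)a\,dx=\frac\sigma{2\pi}\int\hat\psi(\sigma\lambda)\,T_\lambda(e^{-i\lambda g_1},\dots,e^{-i\lambda g_J})\,d\lambda ,$$

and $\|T_{-\lambda}\|=\|T_\lambda\|$. ∎

*Proof of Proposition 2.* Localize to where a k×k minor of the mixed Hessian is nonzero, and freeze the other variables. Lemma A.1 gives $\|T_\lambda\|\lesssim\lambda^{-k/2}$. Proposition 1 now gives (i) and the upper bound in (ii).

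For the lower bound in (ii), take $g_1=C(x_1-\frac12)^2$ and $g_2=\max_{x_1}(f^*-g_1)$. For large C, every maximizer lies in [1/4,3/4]. Within $c\sigma^{1/2}$ of a maximizer, $|f^*-g_1-g_2|\le\sigma$. ∎

### C. Local estimates

Let $a_Q$ be supported in 2Q with $|\partial^\alpha a_Q|\le C_\alpha r^{-|\alpha|}$. Write $T_Q$ for $T_\lambda$ with amplitude $a_Q$. Fix L≥2, depending only on F, such that $\Sigma_p(s,t)\in LQ$ whenever $p\in2Q$ and $|s|,|t|\le2r$. We consider only cubes with $LQ\subset\Omega$.

**Proposition 3.** *For {i,j,k}={1,2,3}, the inequality*

$$|T_Q(h)|\lesssim D\,\|h_i\|_\infty\|h_j\|_2\|h_k\|_2\tag{5}$$

*always holds with $D=\lambda^{-1/2}r$. It holds with $D=\lambda^{-3/4+\eta}r^{(1-m)/4}$ if m≥1 and*

$$|\kappa|\gtrsim r^m,\qquad|\partial^\alpha\kappa|\le C_\alpha r^{m-|\alpha|}\qquad\text{on }LQ.\tag{6}$$

*Proof.* For the first claim, apply Lemma A.1 in $(x_j,x_k)$ and integrate in $x_i$.

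For the second, permuting the variables changes κ at most in sign. We may therefore take i=1 and $\|h_1\|_\infty\le1$. Write points as (x,y,z).

*Step 1: doubling.* Let $v(x_0,x_1)=h_1(x_0)\overline{h_1(x_1)}$, with both variables restricted to the projection of 2Q. Define

$$Kv(y_0,y_1)=\iiint e^{i\lambda[F(x_0,y_0,z)-F(x_1,y_1,z)]}a_Q(x_0,y_0,z)\overline{a_Q(x_1,y_1,z)}\,v(x_0,x_1)\,dx_0\,dx_1\,dz .$$

Cauchy–Schwarz in z and then in $(y_0,y_1)$ gives

$$|T_Q(h)|^2\le\|h_3\|_2^2\,\|h_2\|_2^2\,\|Kv\|_2.\tag{7}$$

For fixed $x_0$, the mixed Hessian of the phase between $(x_1,z)$ and $(y_0,y_1)$ has determinant $F_{12}(x_1,y_1,z)F_{23}(x_0,y_0,z)\neq0$. The variable z ranges over an interval of length 2r. Hence, if v′ is supported where $x_0$ lies in an interval I, Lemma A.1 gives

$$\|Kv'\|_2\lesssim\lambda^{-1}r^{1/2}\int_I\|v'(x_0,\cdot)\|_2\,dx_0\le\lambda^{-1}(r|I|)^{1/2}\|v'\|_2.\tag{8}$$

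*Step 2: the kernel of $K^*K$.* For μ,ν∈{0,1}, put $p_{\mu\nu}=(x_{\mu\nu},y_\mu,z_\nu)$ and $\Theta=\sum(-1)^{\mu+\nu}F(p_{\mu\nu})$. Then

$$\langle Kv',Kv''\rangle=\int v'(x_{00},x_{10})\overline{v''(x_{01},x_{11})}\,M\,dx,\qquad M=\int e^{i\lambda\Theta}\mathcal A\,dy_0\,dy_1\,dz_0\,dz_1,$$

where $\mathcal A$ is the product of the four amplitudes. Put $p=p_{00}$, $s=x_{10}-x_{00}$ and $t=x_{01}-x_{00}$. We claim that, for every n,

$$|M|\le C_n(\lambda|st|r^{m+1})^{-n}.\tag{9}$$

The derivatives of Θ in the integration variables are

$$\begin{aligned}\Theta_{z_0}&=F_3(p_{00})-F_3(p_{10}),&\Theta_{y_0}&=F_2(p_{00})-F_2(p_{01}),\\ \Theta_{y_1}&=F_2(p_{11})-F_2(p_{10}),&\Theta_{z_1}&=F_3(p_{11})-F_3(p_{01}).\end{aligned}$$

The Jacobian of the first three with respect to $(y_1,z_1,x_{11})$ is triangular, with diagonal entries $-F_{23},-F_{23},F_{12}$. Since Ω is small, $(p,s,t,\Theta_{z_0},\Theta_{y_0},\Theta_{y_1})$ is a coordinate system on a neighbourhood of all configurations in Ω.

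By (3), the last three coordinates vanish at the configuration

$$p_{10}=\Sigma_p(s,0),\qquad p_{01}=\Sigma_p(0,t),\qquad p_{11}=\Sigma_p(s,t).$$

At this configuration, (3) and (4) give

$$\Theta_{z_1}=\int_0^s\big(F_{13}F_{23}\,\omega(\partial_s\Sigma_p)\big)(s',t)\,ds'=st\,\bar\kappa(p,s,t),$$

where

$$\bar\kappa=\int_0^1\!\!\int_0^1\tilde\beta\;\kappa(\Sigma_p(us,u't))\,du\,du'$$

and $\tilde\beta$ is smooth with $|\tilde\beta|\asymp1$.

Hadamard's lemma in the last three coordinates yields smooth functions $b_1,b_2,b_3$, independent of Q and λ, such that

$$Z\Theta=st\,\bar\kappa,\qquad Z=\partial_{z_1}-b_1\partial_{z_0}-b_2\partial_{y_0}-b_3\partial_{y_1}.\tag{10}$$

Both $\tilde\beta$ and $\kappa|_{LQ}$ have constant sign. So (6) implies $|\bar\kappa|\gtrsim r^m$ and $|\partial^\alpha(1/\bar\kappa)|\le C_\alpha r^{-m-|\alpha|}$ on the support of $\mathcal A$. The quantities s and t do not depend on the integration variables. Integrating by parts n times with $(i\lambda st\bar\kappa)^{-1}Z$ proves (9).

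*Step 3: almost orthogonality.* By (8), the part of v where $|x_0-x_1|\le1/\lambda$ contributes $O(\lambda^{-3/2})$ to $\|Kv\|_2$. Split the rest into O(log λ) parts $v_\delta$ on which $\delta<|x_0-x_1|\le2\delta$. Then $\|v_\delta\|_2^2\lesssim r\delta$.

Cut the $x_0$-axis into intervals of length $\ell=\lambda^{\eta-1}\delta^{-1}r^{-m-1}$. By (9), all pairs of distinct nonadjacent intervals together contribute $O(\lambda^{-3})$ to $\|Kv_\delta\|_2^2$. Applying (8) to the remaining pairs gives

$$\|Kv_\delta\|_2^2\lesssim\lambda^{-2}r\ell\cdot r\delta+\lambda^{-3}\lesssim\lambda^{\eta-3}r^{1-m}.$$

Sum the norms over δ and use (7). ∎

**Proposition 4.** *Let $r\ge\lambda^{-1/4}$, and suppose that (5) holds for every $Q\in\mathcal Q$ with the same i and D. If $h_1,h_2,h_3$ are bounded by 1, then*

$$\sum_{Q\in\mathcal Q}|T_Q(h)|\lesssim D\,(N_jw_jN_kw_k)^{1/2}+\lambda^{-1}.$$

*Proof.* Let $I_{j,Q}$ be the $x_j$-projection of 2Q. Let $h_{j,Q}$ be the Fourier projection of $\mathbf 1_{I_{j,Q}}h_j$ onto the frequencies ζ with

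$$\Delta:=|\zeta+\lambda F_j(c_Q)|\le C\lambda r.$$

For large C and ζ outside this window, $|\zeta+\lambda F_j|\ge\Delta/2$ on 2Q. Integration by parts then gives

$$\Big|\int e^{i(\lambda F+\zeta x_j)}a_Q\,dx_j\Big|\le C_n(r\Delta)^{-n},\qquad r\Delta\ge\lambda^{1/2}.$$

There are $O(r^{-3})$ cubes. Replacing $h_j,h_k$ by $h_{j,Q},h_{k,Q}$ therefore costs $O(\lambda^{-1})$ in total.

Among the cubes with a given $I_{j,Q}$, each frequency lies in $O(N_j)$ windows. The distinct intervals have bounded overlap. Plancherel's theorem gives $\sum_Q\|h_{j,Q}\|_2^2\lesssim N_jw_j$, and likewise for k. Now apply (5) and Cauchy–Schwarz. ∎

**Proposition 5.** *Let m≥0.*

*(i) If some interior point has order at least m, then $\mathcal S_\sigma\gtrsim\sigma^{1/2+2/(m+3)}$.*

*(ii) If such points fill an interior arc along which all three coordinates have nonzero derivative, then $\mathcal S_\sigma\gtrsim\sigma^{1/2+1/(m+3)}$.*

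*Proof.* Let $r=\sigma^{1/(m+3)}$ and let p have order at least m. The Taylor coefficients of $\kappa(e^{tW_2}e^{sW_3}p)$ of degree below m vanish. Thus $\kappa=O(r^m)$ on the part of $\Sigma_p$ within O(r) of p. By (4), the restriction of ω to that part is $O(r^{m+1})$.

Any two of the $x_j$ are coordinates on $\Sigma_p$. For each j, choose k≠j, and let $g_j'(x_j)$ be the value of $F_j$ at the point of $\Sigma_p$ with this $x_j$ and with $x_k=p_k$. Then $g_j''=O(1)$. Integrating the last identity in (3) along the curves of $\Sigma_p$ on which $x_j$ is constant gives $F_j-g_j'=O(r^{m+2})$.

Choose the constants of integration so that $\Phi=F-\sum g_j$ vanishes at p. On this part of $\Sigma_p$, the full gradient of Φ is $O(r^{m+2})$, so $\Phi=O(r^{m+3})$. Within distance $\sigma^{1/2}\le r$ of it,

$$|\Phi|\lesssim r^{m+3}+r^{m+2}\sigma^{1/2}+\sigma\lesssim\sigma .$$

This neighbourhood has volume $\asymp r^2\sigma^{1/2}$. Since $\mathcal S_{C\sigma}\asymp\mathcal S_\sigma$, part (i) follows.

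The construction is uniform in p and uses $g_j$ only within O(r) of $p_j$. On the arc, choose ≍1/r points for which these intervals are disjoint on each axis. The local components then combine into one additive function, which proves (ii). ∎

### D. Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.2.** *Decomposition.* Let χ be smooth, equal to 1 on [−1,1] and supported in [−2,2]. For a large constant Λ and dyadic r, put $\chi_r=\chi(\theta/(\Lambda r))$. Let $r_0$ and $r_1$ be the least dyadic numbers with $r_0\ge\lambda^{-1/(m+3)}$ and $\Lambda r_1\ge1+\sup_\Omega|\theta|$. Then

$$a=a\chi_{r_0}+\sum_{r_0<r\le r_1}a(\chi_r-\chi_{r/2}).$$

Split the term of scale r by a smooth partition of unity on the r-grid, and let $\mathcal Q_r$ index the nonzero pieces. For Λ large, all these cubes satisfy $LQ\subset\Omega$ and $|\theta(c_Q)|\lesssim r$. When $r>r_0$, we also have $|\theta|\asymp r$ on LQ, so (6) holds.

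Use the first bound of Proposition 3 at $r=r_0$ and the second for $r>r_0$. Since

$$\frac34-\frac{m-1}{4(m+3)}=\gamma_m,$$

every piece satisfies (5), for every i, with $D=\lambda^{-\gamma_m+\eta}$.

*Summation.* Let $\Psi=(\theta,V_1\theta,V_2\theta)$. For small Ω,

$$|\Psi(x)|\gtrsim|x-p^0|\qquad\text{on }\Omega.$$

This follows from continuity if $\Psi(p^0)\ne0$, and from regularity otherwise.

At each scale, the O(1) cubes within Cr of $p^0$ contribute O(D). Group the others by their dyadic distance R from $p^0$. For C large, $\max_j|V_j\theta(c_Q)|\gtrsim R$. Because $V_1+V_2+V_3=0$, two distinct indices j,k satisfy this lower bound. Subdivide according to the pair.

For each resulting family, Lemma A.3 gives $N_j,N_k\lesssim r^{-\eta}/R$, while $w_j,w_k\lesssim R$. By Proposition 4, the family contributes $O(Dr^{-\eta})$. There are $O(\log^2\lambda)$ families and η is arbitrary, so the bound on $\|T_\lambda\|$ follows. Proposition 1 gives the bound on $\Gamma_\sigma$.

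*Lower bound.* Every zero of θ has order at least m, and regularity implies ∇θ≠0 there. At the given zero, the tangent plane of {θ=0} is not a coordinate plane. It therefore contains a vector with three nonzero components. Apply Proposition 5(ii) to a short arc of {θ=0} in this direction. ∎

**Proof of Theorem 4.1.** Let $\mathcal U$ consist of the F for which each of the four maps

$$(\kappa,V_1\kappa,V_2\kappa),\qquad(\kappa,\partial_i\kappa,\partial_j\kappa)\quad(i<j)$$

has invertible derivative at all of its zeros in $\mathcal X$. By compactness, $\mathcal U$ is $C^5$-open.

For density, perturb F by small polynomials P of degree at most 4. Fix a point and translate it to the origin. By (2), adding a multiple of $x_1x_3^2$ changes κ(0) at a nonzero rate. For i≠k, adding a multiple of $x_ix_k^3$ fixes κ(0) and the $V_j(0)$, and moves ∇κ(0) at a nonzero rate in the k-th coordinate direction.

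Each of the four maps is thus a submersion as a function of (x,P). By parametric transversality [7], zero is a regular value of all four for almost every P.

For $F\in\mathcal U$, Theorem 4.2 applies with θ=κ and m=1. Near an interior zero, {κ=0} is a surface, and its points with ∇κ parallel to an axis are isolated. So the lower bound applies too. ∎

**Proof of Theorem 4.3.** For (i), Lemma A.1 gives $\|T_\lambda\|\lesssim\lambda^{-1/2}$, and Proposition 5(ii) applies with m=0. Part (iii) follows from (i) and Proposition 5(i) by letting m→∞.

For (ii), use the decomposition in the proof of Theorem 4.2 with θ=κ and power 1. That step did not use regularity. It gives $r\ge\lambda^{-1/4}$ and $D=\lambda^{-3/4+\eta}$.

Let $\kappa_l=\max|V_{i_1}\cdots V_{i_l}\kappa|$, the maximum being over all indices. Then $\max_{l\le m}\kappa_l\ge c_0>0$ on Ω. Scales r above a small constant contain O(1) cubes in total. At the other scales, $\kappa_0(c_Q)\le Cr<c_0$, so there is a least $l\in\{1,\dots,m\}$ with

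$$\kappa_l(c_Q)\ge c_0r^{1-l/m}.$$

By minimality and (3), some $q=V_{i_2}\cdots V_{i_l}\kappa$ (with q=κ if l=1) and two distinct indices j,k satisfy

$$|q(c_Q)|\lesssim r^{1-(l-1)/m},\qquad|V_jq(c_Q)|,\ |V_kq(c_Q)|\gtrsim r^{1-l/m}.$$

Sort the cubes by the finitely many choices of (l,q,j,k). Lemma A.3 gives $N_j,N_k\lesssim r^{1/m-1-\eta}$. By Proposition 4, each scale contributes

$$O\big(Dr^{1/m-1-\eta}\big)=O\big(\lambda^{-\frac12-\frac1{4m}+2\eta}\big).$$

Sum over the O(log λ) scales and apply Proposition 1. ∎
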